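# CYCLING AND CONVERGENCE OF WARM-STARTED SEQUENTIAL UNCONSTRAINED METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiacco's theorem locates the limit points of a sequence of unconstrained minima, but it gives convergence of the sequence only at an isolated solution. We study the remaining case.

Add a vanishing linear term $r^\gamma a\cdot x$, with rational $0<\gamma<1$, to the logarithmic barrier function of a real-analytic program. For almost every $a$, every bounded sequence of sufficiently accurate stationary points converges, provided that each improves on its predecessor and $r_k/r_{k+1}$ is bounded. No constraint qualification or second-order condition is needed.

Without this term the conclusion fails. On a polynomial program in four variables, the classical barrier and penalty methods with geometric parameters, and the method of multipliers, cycle when each subproblem is solved exactly by gradient-related local descent from the previous minimum. For the logarithmic barrier, bounded runs of this kind through nondegenerate minima converge on all polynomial programs if and only if $r_k-r_{k+1}=o(r_k^N)$ for every $N$. With steepest descent and a semialgebraic objective, the minima can reproduce the orbits of any $C^2$ semialgebraic map of a sphere into itself.

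## Contents

1. Introduction
2. A Generalized Auxiliary Function with Convergent Minimizing Sequences
3. Cycling of the Conventional Interior and Exterior Methods
4. The Exact Condition on the Barrier Parameters
5. Realization of Prescribed Dynamics

## 1. INTRODUCTION

We ask whether the points generated by a sequential unconstrained method converge. We first treat a general auxiliary function and show that a small random modification secures convergence. We then specialize to the functions in conventional use, and determine how far the result fails for them.

The problem is

(A) minimize $f(x)$ subject to $g_i(x)\ge0$, $i=1,\dots,q$, where $x\in E^n$.

An equality is written as two inequalities. Fiacco [9] gave defining properties of an auxiliary function under which every compact isolated set $A^*$ of local solutions attracts a sequence of unconstrained minima. All limit points of that sequence lie in $A^*$. Convergence of the sequence itself is obtained when $A^*$ is a single point.

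In computation, each minimization starts from the result of the last one. This should tend to keep the sequence on one trajectory, and two bodies of work suggest that it does so when the data are polynomial or analytic.

First, bounded trajectories of such problems have limits; see Halická, de Klerk and Roos [12] and Graña Drummond and Peterzil [11]. The oscillating trajectories of Gilbert, Gonzaga and Karas [10] and of Bolte and Pauwels [4] use nonanalytic data. Second, gradient-related descent on one fixed function converges, by the inequality of Łojasiewicz; see Absil, Mahony and Andrews [1], Kurdyka [14], and Attouch, Bolte and Svaiter [3]. This argument has been extended by Bolte, Sabach and Teboulle [5] to Lagrangian methods whose penalty parameter becomes constant, and by Tao [17] to particular splitting schemes with variable smoothing. To our knowledge, none of this work decides the question for successive minimizations with a vanishing parameter.

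In Section 2, we add a vanishing linear term to a general auxiliary function. For almost every such term we prove convergence of bounded sequences, under conditions that involve only the results of the successive minimizations. For the logarithmic barrier and analytic data, no regularity of the problem is required. Selection by a vanishing term [2] and generic linear perturbation [8] are established ideas. We use them to order all branches of stationary points in such a way that a warm start cannot move upward.

In Section 3, we give a polynomial program with one linear constraint on which the unmodified methods cycle, although every subproblem has just two local minima. The mechanism resembles the ratchets of statistical physics [16]. The subproblems are solved exactly, by any descent satisfying conditions (D1) and (D2) below. These conditions need not hold for unmodified Newton steps, and extrapolated starting points are not covered.

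In Section 4, we characterize the parameter sequences for which the logarithmic barrier method always converges on polynomial programs, for bounded runs through nondegenerate minima. In Section 5, we show that with steepest descent the sequence can be chaotic on a polynomial program, and can simulate a Turing machine on a semialgebraic one.

## 2. A Generalized Auxiliary Function with Convergent Minimizing Sequences

"Definable" refers to a fixed o-minimal structure on the real field. We use the following facts [6], [7].

- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- Definable sets have finite $C^1$ cell decompositions and obey the usual dimension formulas. In particular, $\dim(\overline S-S)<\dim S$ for nonempty $S$.
- One such structure contains the logarithm and all analytic functions restricted to compact boxes. Functions definable from the latter alone are *globally subanalytic*; they include the semialgebraic functions. A positive globally subanalytic function of $r$ is asymptotic to a constant times a power of $r$ as $r\downarrow0$.

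**Defining Properties of $V(x,r)$.**

i) $V$ is continuously differentiable on $\Omega\times(0,1)$, where $\Omega\subset E^n$ is open;

ii) for every $M$, the restriction of $V$ to $|x|<M$ is definable.

Fix $\theta\in(0,1)$ and a rational $\gamma\in(0,1)$. For $a\in E^n$ put
$$W(x,r)=V(x,r)+r^\gamma a\cdot x,\qquad D(x,r)=\max_{\theta r\le\rho\le r}|\rho\,\partial_rV(x,\rho)|.$$
Thus $D$ measures the effect on $V$ of one change of parameter. Gradients are with respect to $x$ unless indicated.

**Lemma 2.1. Branches of Stationary Points.**

Fix $M$, and let $\pi=\min\{1,D/r^\gamma\}$. Almost every point of $E^n$ lies in an open ball $B$ with the following property. There are $r_0>0$ and finitely many (possibly no) definable $C^1$ maps $x_j:B\times(0,r_0)\to\Omega$ such that

(a) the $x_j(b,r)$ are exactly the solutions of $\nabla V(x,r)+r^\gamma b=0$, $|x|<M$;

(b) for each $b\in B$, both $x_j(b',r)$ and $\pi(x_j(b',r),r)$ have limits as $(b',r)\to(b,0)$.

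**Proof.** Let $\Gamma$ be the set of all $(b,r,x,\pi(x,r))$ satisfying the conditions in (a). It is parametrized by $(x,r)$, so $\dim\Gamma\le n+1$. Take a $C^1$ cell decomposition compatible with $\Gamma$, with $(b,r)$ as the first coordinates. Over each open cell of $(b,r)$-space, $\Gamma$ is a finite union of graphs of $C^1$ maps.

Let $Y$ be the part of the remaining cells of $(b,r)$-space on which $r>0$. Since $\dim Y\le n$, the set of $b$ with $(b,0)\in\overline Y$ has dimension less than $n$. Since $\dim(\overline\Gamma-\Gamma)\le n$, so does the set of $b$ for which $\overline\Gamma$ has an infinite fiber over $(b,0)$. Let $Z$ be the closure of the union of these two sets. It has measure zero.

About any point outside $Z$, choose $B$ disjoint from $Z$ and $r_0$ such that $B\times(0,r_0)$ misses $Y$. This product is connected, so it lies in one open cell. That gives (a).

The cluster set at $(b,0)$ of the bounded continuous map $(x_j,\pi)$ is nonempty and connected. It is finite because $b\notin Z$. Hence it is one point, which gives (b). Q.E.D.

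**Theorem 2.1. Convergence of the Whole Sequence.**

Let $V$ satisfy (i) and (ii). For almost every $a\in E^n$ the following holds. Let $r_k\downarrow0$ with $r_{k+1}\ge\theta r_k$, and put $\varepsilon_k=r_k^\gamma$. If $\{x^k\}\subset\Omega$ is bounded and

(2.1) $\quad\nabla W(x^k,r_k)=o(\varepsilon_k)$,

(2.2) $\quad W(x^{k+1},r_{k+1})\le W(x^k,r_{k+1})+o(\varepsilon_k)$,

(2.3) $\quad D(x^k,r_k)=o(\varepsilon_k)$,

then $\{x^k\}$ converges.

**Proof.** It suffices to treat one integer bound $M$ on the sequence and one ball $B$ of Lemma 2.1, since countably many such balls cover almost all of $E^n$.

Let $\xi_j(b)$ be the limit of $x_j$ at $(b,0)$. By part (b) of the lemma it is continuous in $b$. Put
$$v_j(b,r)=V(x_j(b,r),r)+r^\gamma b\cdot x_j(b,r).$$
Stationarity gives

(2.4) $\quad\nabla_bv_j=r^\gamma x_j,\qquad \partial_rv_j=\partial_rV(x_j,r)+\gamma r^{\gamma-1}b\cdot x_j.$

The limit
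$$d_{ij}(b)=\lim_{r\downarrow0}\frac{v_i(b,r)-v_j(b,r)}{r^\gamma}$$
exists in $[-\infty,\infty]$. Integrate the first identity of (2.4) along segments in $B$ and use dominated convergence. This shows that if $d_{ij}$ is finite at one point, then it is finite and $C^1$ on $B$, with gradient $\xi_i-\xi_j$. The set where $d_{ij}=0$ and $\xi_i\ne\xi_j$ is therefore empty or a $C^1$ hypersurface. Excluding these sets, we may assume

(2.5) $\quad d_{ij}(a)=0$ implies $\xi_i(a)=\xi_j(a)$.

Let $b_k=a-\nabla W(x^k,r_k)/\varepsilon_k$. By (2.1), $b_k\to a$. Hence, for large $k$, $x^k=x_j(b_k,r_k)$ for some $j=j_k$, and $x^k-\xi_{j_k}(a)\to0$. Discarding finitely many terms, we may assume that every index which occurs does so infinitely often. For each such index, (2.3) and part (b) of the lemma give

(2.6) $\quad D(x_j(a,r),r)=o(r^\gamma)$.

With $j=j_k$ we now have three estimates:
$$W(x^k,r_k)=v_j(a,r_k)+o(\varepsilon_k),$$
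$$W(x^k,r_{k+1})-W(x^k,r_k)=(\varepsilon_{k+1}-\varepsilon_k)\,a\cdot\xi_j(a)+o(\varepsilon_k),$$
$$v_j(a,r_{k+1})-v_j(a,r_k)=(\varepsilon_{k+1}-\varepsilon_k)\,a\cdot\xi_j(a)+o(\varepsilon_k).$$
The first follows from $b_k\to a$ and $|\nabla_bv_j|\le Mr^\gamma$. The second follows from (2.3), because $V(x^k,\cdot)$ changes by at most $D(x^k,r_k)\ln(1/\theta)$. The third follows by integrating the second identity of (2.4) and using (2.6).

Combining these with (2.2) and $\varepsilon_{k+1}\ge\theta^\gamma\varepsilon_k$ yields$$v_{j_{k+1}}(a,r_{k+1})\le v_{j_k}(a,r_{k+1})+o(\varepsilon_{k+1}).$$
There are finitely many pairs of indices, so $d_{j_{k+1}j_k}(a)\le0$ for all large $k$. The relation $d_{ij}(a)\le0$ is a total preorder on a finite set. Thus $j_k$ eventually stays in one of its equivalence classes. By (2.5), $\xi_{j_k}(a)$ is then constant. Q.E.D.

We apply this to the mixed function. Let
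$$\Omega=\{g_1>0,\dots,g_m>0\},\qquad I=-\sum_{i\le m}\ln g_i,\qquad J=\sum_{i>m}\min(0,g_i)^2.$$

**Corollary 1. Analytic Programs.**

Let $f$ and the $g_i$ be real-analytic on $E^n$, and let $V=f+rI+J/r$. For almost every $a$, condition (2.3) in Theorem 2.1 can be replaced by $J(x^k)=o(r_k^{1+\gamma})$. In particular, it can be omitted for the interior method, where $m=q$. If in addition $\nabla W(x^k,r_k)=O(r_k)$, the limit $x^*$ satisfies $|x^k-x^*|=O(r_k^\beta)$ for some $\beta>0$.

**Proof.** We have $D\le r|I|+J/(\theta r)$. Take a closed ball $B'\subset B$ centered at $a$. For fixed small $r$, the points $x_j(b,r)$ with $b\in B'$ form a compact subset of $\Omega$. The minimum of $g_i$, $i\le m$, on this set is positive.

The stationarity equation contains no logarithm, so this minimum is a globally subanalytic function of $r$. It therefore exceeds a power of $r$. By (2.1), $x^k$ lies in the set for $r=r_k$ when $k$ is large. Hence $r_kI(x^k)=O(r_k\ln(1/r_k))=o(\varepsilon_k)$, and (2.3) follows.

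For the rate, consider the supremum of the distance from $x_j(b,r)$ to the finite set $\{\xi_i(a)\}$, over all $j$, $r\le t$ and $|b-a|\le t$. It is globally subanalytic in $t$ and tends to zero. It is therefore at most a positive power of $t$ for small $t$. Take $t=O(r_k^{1-\gamma})$. Q.E.D.

The condition on $J$ holds whenever the multiplier estimates $\min(0,g_i(x^k))/r_k$ are bounded. Condition (2.2) holds for any solver that starts at $x^k$ and does not return a worse point.

The added term tends to zero uniformly on bounded sets, so it preserves the defining properties in [9]. The minima supplied by Theorem 2.1 of [9] satisfy (2.1) and (2.2). Under the hypotheses of that theorem and of our corollary, they converge to one point of $A^*$.

## 3. Cycling of the Conventional Interior and Exterior Methods

Let $V_k$ be the $k$th auxiliary function, and fix $c>0$.

**Definition.** A *descent* for $V_k$ is a sequence $x_0,x_1,\dots$ such that

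(D1) $V_k(x_j)-V_k(x_{j+1})\ge c\,\|\nabla V_k(x_j)\|_*\,\|x_{j+1}-x_j\|$;

(D2) $x_j$ and $x_{j+1}$ are joined by a path on which $V_k\le V_k(x_j)$.

A *run* is a sequence of unconstrained local minima $x^k$ of $V_k$, each the limit of a descent for $V_k$ starting at $x^{k-1}$.

The norm is Euclidean unless stated otherwise, and $\|\cdot\|_*$ is its dual. Condition (D1) is the descent condition of [1]. It follows from the usual angle and Armijo conditions. Condition (D2) says that the search does not jump over a ridge. A sufficiently fine sampling of a steepest descent curve satisfies both with $c=1/2$.

Let $x=(y,z,u)\in E^4$, where $u=(u_1,u_2)$. For an integer $N\ge1$ define the polynomials
$$e=y^{4N},\quad w=z^3+y^2z-y,\quad s=z^2+|u|^2-1,\quad T=(e^2-w^2)u_2-2ewu_1.$$
Our problem is

$(B_N)$ minimize $f_N=y+\tfrac12y^2+s^2+T^2+e^4w^2$ subject to $y\ge0$.

Its solution set is $\{y=0,\ s=0,\ zu_2=0\}$, a compact union of two circles. At each solution the constraint gradient is nonzero and the multiplier is 1. We take $V_k=f_N+P_k(y)$.

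**Defining Properties of $\{P_k\}$.**

1) $P_k$ is convex and $C^1$ on an open interval, on which $y+\frac12y^2+P_k(y)$ attains its minimum at $y_k$. We denote the excess over this minimum by $H_k(y)$;

2) the $y_k$ have one sign, and $|y_k|$ decreases strictly to zero;

3) with $\delta_k=|y_{k-1}-y_k|$, there is $C_0$ such that $H_k(y_{k-1})\le C_0\delta_k^2/|y_{k-1}|$ for large $k$.

The following methods have these properties.

*Barriers with geometric progress.* If $P_k$ is nonincreasing on $y>0$, then $H_k(y_{k-1})\le2\delta_k$ for large $k$. Thus (3) holds when $y_k/y_{k-1}$ is bounded away from 1. This includes $r_k/y$ with $r_k=\theta^k$, for which $y_k^2+y_k^3=r_k$.

*The logarithmic barrier,* with any strictly decreasing null sequence $r_k$. Here $y_k+y_k^2=r_k$. If $\delta_k\ge y_{k-1}/2$, the preceding estimate applies. Otherwise $H_k''\le2+1/y_k\le4/y_{k-1}$ between $y_k$ and $y_{k-1}$, which again gives (3).

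*The quadratic penalty* $\frac12t_k\min(0,y)^2$, with $t_k\uparrow\infty$ strictly and $t_k/t_{k-1}$ bounded. Here $y_k=-1/(1+t_k)$ and $H_k(y_{k-1})=\delta_k^2/(2|y_k|)$.

*The method of multipliers* with fixed $t>0$. Here $P_k=\max(0,\lambda_k-ty)^2/(2t)$ and $\lambda_{k+1}=\max(0,\lambda_k-ty_k)$, with $\lambda_1\ge0$ and $\lambda_1\ne1$. We have $y_k=(\lambda_k-1)/(1+t)$, $y_{k+1}=y_k/(1+t)$, and $H_k(y_{k-1})\le(1+t)\delta_k^2/2$.

On $(B_N)$ we also allow the norm $\|d\|^2=|d|^2+\mu_kd_y^2$ in (D1). Here $\mu_k\ge0$ is any number for which $P_k-\mu_ky^2/2$ is convex on $\{H_k\le H_k(y_{k-1})\}$. For the logarithmic barrier with bounded ratios $r_{k-1}/r_k$, the function $P_k''$ has exact order $1/r_k$ on that interval. Thus we admit Newton directions in which the large term $P_k''$ is kept and the rest of the Hessian is replaced by a bounded, uniformly positive definite matrix.

Write $H=H_k$ and
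$$E=H+s^2+T^2+e^4w^2,$$
which differs from $V_k$ by a constant. Strong convexity gives $|y-y_k|\le\sqrt{2H}$.

Put $\rho^2=e^2+w^2$. When $\rho\ne0$, the vector $\omega=(e^2-w^2,\,2ew)/\rho^2$ has length one. If $\varphi$ is the angle from $\omega$ to $u$, then

(3.1) $\quad T=\rho^2|u|\sin\varphi$.

The idea is as follows. A change of parameter makes $|w|$ much larger than $e$. This turns $\omega$ through almost half a revolution before $u$ has time to respond. The slow return of $w$ to zero then carries $u$ through half a revolution.

**Lemma 3.1. The Stationary Points.**

$V_k$ has exactly two local minima, both global:
$$m_k^\pm=\Big(y_k,\ z_k,\ \pm\sqrt{1-z_k^2},\ 0\Big),\qquad\text{where } w(y_k,z_k)=0.$$
Every other stationary point has $u=0$ or $\cos\varphi=0$, and has a direction of negative curvature in the $u$-plane. If $P_k$ is $C^2$, the Hessian at $m_k^\pm$ is positive definite.

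**Proof.** The function $w$ increases strictly in $z$, and has the sign of $z$ when $|z|\ge1$. Hence $z_k$ is unique, $|z_k|<1$, and $E(m_k^\pm)=0$.

Consider a stationary point. If $T\ne0$, rotation of $u$ in (3.1) shows that $\cos\varphi=0$ and that the curvature in this direction is negative.

Suppose $T=0$. Then $y\ne0$, since otherwise $\partial_yE=H'(0)\ne0$. If $u\ne0$, the derivatives in $u$, $z$ and $y$ give in turn $s=0$, $w=0$ and $y=y_k$. Then $T=e^2u_2=0$, and the point is $m_k^\pm$. If $u=0$, the equation
$$4z(z^2-1)+2e^4w(3z^2+y^2)=0$$
forces $|z|<1$. The curvature in the direction $\omega$ is then $4(z^2-1)<0$.

At $m_k^\pm$ the Hessian form is $H''dy^2+2\,ds^2+2\,dT^2+2e^4dw^2$. Its vanishing forces $dy$, $dz$, $du_2$ and $du_1$ to vanish in turn. Q.E.D.

Fix $\kappa>0$, and call $k$ *effective* if $\delta_k\ge\kappa|y_{k-1}|^N$. Below, $o(1)$ refers to $k\to\infty$ through effective indices, uniformly over the points concerned.

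**Lemma 3.2. Passage to the Other Valley.**

Let $k$ be effective and large. Put $\delta=\delta_k$ and $E_*=4y_k^{16N}\delta^2$.

(a) Let $\sigma=\pm1$. Suppose $x_0=m_{k-1}^\sigma,x_1,\dots,x_j$ satisfy (D1), with $E>E_*$ at $x_0,\dots,x_{j-1}$. Then $\sigma u_1>1/2$ at $x_j$. If $E(x_j)>E_*$, then $\|\nabla E(x_j)\|_*\ge\delta^2\sqrt{E_*}$. Otherwise $\sigma\cos\varphi<0$ at $x_j$.

(b) On $L=\{E\le E_*\}$ we have $y=y_k(1+o(1))$, $|u|=1+o(1)$ and $\sin\varphi=o(1)$.

**Proof.** We use the standard length estimate, as in [1]. If $\|\nabla E(x_i)\|_*\ge\lambda\sqrt{E(x_i)}>0$, then (D1) gives

(3.2) $\quad|x_{i+1}-x_i|\le\dfrac{2}{c\lambda}\Big(\sqrt{E(x_i)}-\sqrt{E(x_{i+1})}\Big)$.

Put $\eta=|y_{k-1}|$ and $\ell=\delta/\sqrt\eta$. Then $\delta\le\ell\le\sqrt\eta$, and $E(x_0)=H(y_{k-1})\le C_0\ell^2$. For a constant $K$, let $B_K$ be the set of points within $K\ell$ of $x_0$ at which $E\le E(x_0)$. Implied constants may depend on $K$.

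*Estimates on $B_K$.* Since $|z_{k-1}|\le\eta^{1/3}$, we have
$$y=O(\eta^{1/2}),\quad z=O(\eta^{1/3}),\quad u_1=\sigma+o(1),\quad u_2=O(\ell),\quad e=O(\eta^{2N})=O(\delta^2).$$
The polynomial $z^3+y^2z$ equals $y_{k-1}$ at $x_0$. Its gradient is $O(\eta^{2/3})$, so it varies by $O(\eta^{2/3}\ell)=o(\delta)$. Therefore

(3.3) $\quad\big||w|-\delta\big|\le\sqrt{2H}+o(\delta)$.

It follows that $T=O(\ell(\delta^2+H))$, and that for a constant $C(K)\ge1$,

(3.4) $\quad T^2+e^4w^2\le C(K)\ell^2\delta^4+o(1)H$.

Let $F=H+s^2$. Strong convexity gives $H'^2\ge2(1+\mu_k)H$, and $|\nabla s|=2+o(1)$. Hence $\|\nabla F\|_*^2\ge2F$. The gradients of $T$ and $e^2w$ are $o(1)$, so $|\nabla(E-F)|\le o(1)\sqrt E$. Consequently

(3.5) $\quad F\ge E/3$ implies $\|\nabla E\|_*\ge\frac12\sqrt E$.

*First phase.* Take $K_1=4\sqrt{C_0}/c$ and $E_1=3C(K_1)\ell^2\delta^4$. Note that $E_*=O(\delta^{10})<E_1$. On $B_{K_1}$, the inequality $E>E_1$ implies $F\ge E/3$, by (3.4). Induction using (3.2) and (3.5) keeps the iterates in $B_{K_1}$, up to and including the first one with $E\le E_1$.

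*Second phase.* Take $K_2=K_1+2\sqrt{3C(K_1)}/c$, and consider a point of $B_{K_2}$ with $E\le E_1$. By (3.3), $|w|=\delta(1+o(1))$. Since $e=O(\delta^2)$, we have $\omega=(-1,0)+o(1)$, and so

(3.6) $\quad\cos\varphi=-\sigma+o(1)$.

If $F\ge E/3$, then (3.5) applies. If $T^2\ge E/3$, rotation of $u$ at unit speed changes $E$ at the rate $2\rho^2|T\cos\varphi|\ge\delta^2\sqrt E$. In the remaining case $E<3e^4w^2$. Then $|y-y_k|\le\sqrt6\,e^2|w|=o(|y|)$, and therefore $E<E_*$.

Thus $\|\nabla E\|_*\ge\delta^2\sqrt E$ at these points whenever $E>E_*$. By (3.2), the further distance traveled is at most $2\sqrt{E_1}/(c\delta^2)=(K_2-K_1)\ell$. The iterates therefore stay in $B_{K_2}$, up to and including the first one in $L$. Together with (3.6), this proves (a).

For (b), on $L$ we have $|y-y_k|\le\sqrt{2E_*}=o(|y_k|)$. Next, $|w|\le\sqrt{E_*}/e^2=O(\delta)$, so $z=o(1)$. Since $s=o(1)$, we get $|u|=1+o(1)$. Finally, (3.1) gives $|\sin\varphi|\le\sqrt{E_*}/(e^2|u|)=O(\delta)$. Q.E.D.

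**Theorem 3.1. Cycling on a Polynomial Program.**

Let $\{P_k\}$ satisfy (1)–(3). For every large effective $k$, a descent for $V_k$ that starts at $m_{k-1}^\sigma$ and converges to a stationary point converges to $m_k^{-\sigma}$. Consequently, if infinitely many indices are effective, no run on $(B_N)$ converges. Every run has the two limit points $(0,0,\pm1,0)$.

**Proof.** By Lemma 3.2(a), the gradient is bounded away from zero until the descent enters $L$. So it enters $L$, and it does so with $\sigma\cos\varphi<0$. By (b), $\cos\varphi$ is continuous and bounded away from zero on $L$. By (D2), its sign never changes afterward.

Lemma 3.1 now shows that the limit is one of $m_k^\pm$. At those points $\omega=(1,0)$, so the limit is $m_k^{-\sigma}$. The remaining assertions follow because every point of a run is one of $m_k^\pm$. Q.E.D.

**Corollary 1. One Program for the Classical Methods.**

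No run on $(B_1)$ converges for the logarithmic barrier, the inverse barrier or the quadratic penalty with geometric parameters. The same holds for the method of multipliers with fixed penalty and initial multiplier different from 1.

## 4. The Exact Condition on the Barrier Parameters

Let $U(x,r)=f+rI$, where $I=-\sum\ln g_i$ on $\Omega=\{g_i>0\text{ for all }i\}$. We use the Euclidean norm and a fixed $c\in(0,1/2]$. A run is *nondegenerate* if every $\nabla^2U(x^k,r_k)$ is positive definite.

**Theorem 4.1. Necessary and Sufficient Condition.**

For a strictly decreasing null sequence $\{r_k\}$, the following are equivalent.

(a) For every problem (A) with polynomial data, every bounded nondegenerate run converges.

(b) $r_k-r_{k+1}=o(r_k^N)$ for every $N$.

**Proof.** Assume (b), and let $|x^k|<M$. Consider the pairs $(x,r)$ with $x\in\Omega$, $|x|<M$, $\nabla U=0$ and $\nabla^2U$ positive definite. They form a semialgebraic set with finite fibers over $r$. For small $r$, this set consists of the graphs of finitely many continuous semialgebraic curves $\xi_i(r)$. Each curve is bounded, and so has a limit as $r\downarrow0$.

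For fixed $r$, all sufficiently small $\lambda\in(0,r/2]$ have the following property: for every $i$, if $|x-\xi_i(r)|\le\lambda$ and $|\rho-r|\le\lambda$, then
$$x\in\Omega,\qquad\nabla^2U(x,\rho)\succeq\lambda\,\mathrm{Id},\qquad|\nabla I(x)|\le1/\lambda.$$
The property passes to smaller $\lambda$, and the supremum of such $\lambda$ is semialgebraic in $r$. We may thus take $\lambda$ to be a fixed power of $r$.

If $r-\lambda^4\le\rho\le r$, then $|\nabla U(\xi_i(r),\rho)|\le\lambda^3$. On the sphere of radius $\lambda$ about $\xi_i(r)$, the function $U(\cdot,\rho)$ exceeds its value at the center by at least $\lambda^3/2-\lambda^4>0$. By (D2), a descent from the center stays inside this sphere.

The closed ball contains at most one stationary point, and any such point is within $\lambda^2$ of the center. By continuity in $\rho$, the curve $\xi_i(\rho)$ cannot leave the ball, so it is that point. By (b), the run eventually stays on one curve $\xi_i$. Hence it converges.

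Conversely, suppose (b) fails. Since $y_k+y_k^2=r_k$, there are $N$ and $\kappa$ for which infinitely many indices are effective. Every run on $(B_N)$ is bounded and nondegenerate by Lemma 3.1, and fails to converge by Theorem 3.1.

It remains to see that a run exists. The function $V_k$ is analytic with compact level sets, so all of its steepest descent curves converge [1]. Every stationary point other than $m_k^\pm$ has negative curvature. By the center-stable manifold theorem, the curves from almost all starting points therefore end at $m_k^\pm$.

The point $m_{k-1}^\sigma$ is not stationary for $V_k$. Thus the short first steps satisfying (D1) and (D2) fill a set with nonempty interior. Choose one that lands on such a curve, and then sample the curve finely. Q.E.D.

Condition (b) implies $r_{k+1}^{-N}-r_k^{-N}\to0$ for every $N$, and hence $k^\beta r_k\to\infty$ for every $\beta>0$. It holds for $r_k=1/\ln(k+1)$, and fails for every sequence that decreases at least as fast as a power of $1/k$. By contrast, the function of Section 2 permits geometric reduction.

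## 5. Realization of Prescribed Dynamics

We now use the alternation in Theorem 3.1 to drive further variables. A descent is *steepest* if its steps are $-\tau_j\nabla V_k(x_j)$ with $0<\tau_j\le1$. For the logarithmic barrier and the problems below, a sufficiently small constant $\tau_j$ gives such a descent with $c=1/2$, and it converges to a stationary point [3], [14].

Throughout, $N=1$ and $S^d$ is the unit sphere of $E^{d+1}$. We adjoin variables $p,q\in E^{d+1}$, and put
$$G_\sigma=e^2(2\sigma u_1-1)-2w^2,\qquad\sigma=\pm1.$$

**Theorem 5.1. Realization of Semialgebraic Maps.**

Let $\Psi:S^d\to S^d$ be semialgebraic and $C^2$. There is a semialgebraic $C^2$ function $f(y,z,u,p,q)$, whose set of minima on $y\ge0$ is compact, with the following property.

Let $\{P_k\}$ satisfy (1)–(3), with all large indices effective, and let $k_0$ be sufficiently large. Take any $\zeta\in S^d$ and start at $x^{k_0}=(m_{k_0}^+,0,\zeta)$. Let each later $x^k$ be a stationary point of $f+P_k$ reached from $x^{k-1}$ by a steepest descent. Then $x^k$ is a global minimum of $f+P_k$, and
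$$p^k+q^k=\Psi^{k-k_0}(\zeta).$$

**Proof.** Choose semialgebraic $C^2$ functions $\chi$ and $\nu$ on $E^{d+1}$ as follows. We require $0\le\chi\le1$, with $\chi(p)=0$ for $|p|\le1/4$ and $\chi(p)=1$ for $|p|\ge1/2$. We require $\nu(q)=|q|$ for $|q|\ge1/4$. Define
$$\Pi(p,q)=|p|^2+\chi(p)\,\big|q-\Psi(p/|p|)\big|^2+(1-\chi(p))(\nu(q)-1)^2.$$
On the segment $(p,q)=(\alpha\zeta,(1-\alpha)\Psi(\zeta))$, $0\le\alpha\le1$, we have

(5.1) $\quad\Pi=2\alpha^2,\qquad\nabla\Pi=2\alpha\,(\zeta,-\Psi(\zeta))$.

Indeed, each of the last two squares equals $\alpha^2$ wherever it is used, so the derivative of $\chi$ cancels. The derivative of $\Psi$ contributes nothing, because $q-\Psi$ is parallel to $\Psi$ and $|\Psi|$ is constant. Thus short gradient steps move exactly along the segment.

Put $\Pi_+(p,q)=\Pi(p,q)$ and $\Pi_-(p,q)=\Pi(q,p)$. Let $f=f_1+Q$, where
$$Q=\sum_{\sigma}\max(0,G_\sigma)^3\,\Pi_\sigma+\max(0,|p|^2+|q|^2-2)^3.$$
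At $y=0$ both $G_\sigma$ are nonpositive. The solution set is therefore the product of that of $(B_1)$ with a ball.

By symmetry, it suffices to show that a stage starting at $(m_{k-1}^-,\zeta,0)$ ends at $(m_k^+,0,\Psi(\zeta))$.

While $u_1<-1/2$ and $(p,q)=(\zeta,0)$, we have $G_+\le0$ and $\Pi_-=0$. Hence $Q=0$, and $\nabla Q=0$ because $Q\ge0$. The next step therefore leaves $(p,q)$ unchanged. Since $Q\ge0$ at the next point, the first four coordinates satisfy (D1) for $E$.

By induction using Lemma 3.2(a), this continues until those coordinates enter $L$, with $\cos\varphi>0$ and $Q=0$. From then on $E+Q\le E_*$. By (D2), they remain in the part of $L$ where $\cos\varphi>0$.

In that part $u=\omega+o(1)$. Writing $t=w^2/e^2$, we obtain
$$\frac{G_-}{e^2}=2\,\frac{t-1}{t+1}-1-2t+o(1)<0.$$
Thus only $\Pi_+$ acts, and its coefficient is $o(1)$. By (5.1), all later $(p,q)$ lie on the segment from $(\zeta,0)$ to $(0,\Psi(\zeta))$.

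Suppose $G_+\le0$ at the limit. Then $\nabla Q=0$ there, so the first four coordinates are stationary for $E$ and equal $m_k^+$. But $G_+>0$ at $m_k^+$, a contradiction.

Hence $G_+>0$ at the limit. Stationarity in $(p,q)$ gives $\alpha=0$. Then $Q$ and $\nabla Q$ vanish, and the first four coordinates equal $m_k^+$. The limit is a global minimum because $E+Q=0$ there. Q.E.D.

**Corollary 1. Undecidability.**

There is a semialgebraic $C^2$ program in ten variables, with the single constraint $y\ge0$, for which the following holds. Use the logarithmic barrier with $r_k=2^{-k}$, as in Theorem 5.1. No algorithm decides, for a given rational $\zeta\in S^2$, whether $p^k+q^k$ converges to a certain fixed point $\zeta^*$.

**Proof.** We use the planar encoding of Turing machines in Moore [15] and Koiran, Cosnard and Garzon [13]. Write the two halves of the tape of a universal binary machine as base-4 fractions with digits 1 and 3. Give each control state its own translate of the unit square, the translates being disjoint. Finite inputs become rational points. One step of the machine is affine on each of finitely many disjoint closed rectangles.

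Send the halting square to a separate fixed point. Using semialgebraic cutoffs, extend the map to a $C^2$ map of the plane that is constant outside a disc. Stereographic projection gives a semialgebraic $C^2$ map $\Psi$ of $S^2$. The orbit of an input tends to the image $\zeta^*$ of the fixed point exactly when the machine halts. Q.E.D.

For the mixed algorithm, the exterior penalty itself supplies the piecewise terms. This gives chaotic behavior with polynomial data. Regard $p,q\in E^2$ as complex numbers, with the real inner product. Define $\Pi_\pm$ as before from the polynomial
$$\Pi(p,q)=|p|^2+(1-|q|^2-q\cdot p^2)^2.$$

**Theorem 5.2. Angle Doubling on a Polynomial Program.**

Consider the problem

(C) minimize $f_1$ subject to $y\ge0$, $\ -G_+\Pi_+\ge0$, $\ -G_-\Pi_-\ge0$, $\ 5-|p|^2-|q|^2\ge0$.

Use $V_k=f_1-r_k\ln y+J/r_k$, where $J$ is the quadratic penalty for the last three constraints and $r_k=\theta^k$. With the starting points and steepest descents of Theorem 5.1, we have $p^k+q^k=\zeta^{2^{k-k_0}}$. In particular, for almost every $\zeta\in S^1$, the limit points of $p^k+q^k$ fill the circle.

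**Proof.** Repeat the proof of Theorem 5.1 with $Q=J/r_k$. Only the motion of $(p,q)$ after entry into $L$ is different. The plane $(p,q)=(\alpha\zeta,\beta\zeta^2)$ is invariant under gradient steps for $\Pi$, and on it
$$\Pi=\alpha^2+(1-\beta^2-\alpha^2\beta)^2.$$
The motion starts at $(\alpha,\beta)=(1,0)$, where $\Pi=2$. While $\Pi\le2$ and $\beta\ge0$, we have $\alpha^2+\beta^2<5$. Each step in $(p,q)$ is then $-\tau\nabla\Pi$ with $0\le\tau=o(1)$, because $G_+\le3e^2=O(r_k^8)$. Such steps preserve $\Pi\le2$.

For $0\le\beta\le1/4$ and $\alpha^2\le2$,
$$\partial_\beta\Pi=-2(1-\beta^2-\alpha^2\beta)(2\beta+\alpha^2)\le0,$$
with strict inequality at $(1,0)$. Hence $\beta$ stays nonnegative, and either the point never moves or its limit has $\beta>0$.

As before, $G_+>0$ at the limit, so $\Pi\nabla\Pi=0$ there. Since $\Pi\ge0$, this means $\nabla\Pi=0$. That excludes $(1,0)$, and the only stationary point with $\beta>0$ is $(0,1)$. The stage therefore ends at $(m_k^+,0,\zeta^2)$. The last assertion follows from the ergodicity of angle doubling. Q.E.D.
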